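# Sampling on compact $C^{1,\alpha}$ manifolds with two projected Euler schemes: the threshold $\alpha=1/4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Hölder regularity of the constraints needed by the two projection schemes that Ciccotti, Lelièvre and Vanden-Eijnden introduced to sample a Boltzmann–Gibbs distribution on a manifold. Let the manifold be compact, connected and of class $C^{1,\alpha}$, in any dimension and codimension, and let the potential be $C^3$. We prove that the invariant measures of both schemes converge to the target if $\alpha>1/4$. On $C^2$ observables the bias is $O(\Delta t^{\min(2\alpha-1/2,\,\alpha)})$, with an additional logarithm at $\alpha=1/2$. For each $\alpha<1$, we construct a closed plane curve and a sequence of time steps showing that this is optimal, apart from the logarithm. Along this sequence both schemes converge to wrong measures if $\alpha=1/4$, and concentrate on two points if $\alpha<1/4$.

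## 1 Introduction

Constrained molecular simulations and free energy calculations require averages with respect to
$$d\mu_\Sigma=Z_\Sigma^{-1}e^{-\beta V}d\sigma,\qquad \Sigma=\{x\in\mathbb R^n:q(x)=0\},\tag{1.1}$$
where $q=(q_1,\dots,q_N)$ and $\sigma$ is the surface measure. Ciccotti, Lelièvre and Vanden-Eijnden [3] proved that the projection of the overdamped Langevin dynamics onto $\Sigma$ is ergodic for $\mu_\Sigma$, and proposed two discretizations. Both begin with a free step
$$X_\star=X_i-\nabla V(X_i)\Delta t+\varepsilon\xi_i,\qquad \varepsilon=\sqrt{2\Delta t/\beta},\tag{1.2}$$
where the $\xi_i$ are independent standard Gaussian vectors. The *explicit scheme* returns to $\Sigma$ along the normal space at the previous point:
$$X_{i+1}=X_\star+\sum_{l=1}^N\lambda_l\nabla q_l(X_i),\qquad q(X_{i+1})=0.\tag{E}$$
The *closest point scheme* takes
$$X_{i+1}=\Pi(X_\star),\qquad \Pi(y)=\operatorname*{arg\,min}_{x\in\Sigma}|x-y|.\tag{C}$$
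These are (3.2) and (3.3) in [3].

The drift of the projected diffusion contains the mean curvature, and the consistency proof in [3] expands $q$ to second order. Yet no second derivative of $q$ occurs in (1.1), (E) or (C). We ask how far the smoothness of $q$ can be lowered before the schemes stop sampling $\mu_\Sigma$, and how much accuracy is lost on the way.

### 1.1 Summary of the main results

Let $q$ be $C^{1,\alpha}$ and $V$ be $C^3$, with $\Sigma$ a compact connected regular level set. In Section 2 we bound the bias of the invariant measures on $C^2$ observables (Proposition 2.1). In Section 3 we construct plane curves on which the bounds are attained along a sequence of time steps (Proposition 3.1). The conclusions are the same for both schemes.

| Regularity | Bias on every such $\Sigma$ | Behaviour in the example |
|---|---|---|
| $0<\alpha<1/4$ | need not vanish | concentration on two points |
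| $\alpha=1/4$ | need not vanish | convergence to a wrong measure |
| $1/4<\alpha<1/2$ | $O(\Delta t^{2\alpha-1/2})$ | bound attained |
| $\alpha=1/2$ | $O(\Delta t^{1/2}\ln(1/\Delta t))$ | bias at least $c\,\Delta t^{1/2}$ |
| $1/2<\alpha\le1$ | $O(\Delta t^{\alpha})$ | bound attained, for $\alpha<1$ |

The exponent $1/4$ has a simple heuristic explanation. Over one step the tangent space turns by an angle of order $\delta=\varepsilon^\alpha$. A systematic displacement of $\varepsilon\delta^p$ per step adds up to $\delta^p/\varepsilon$ in unit time. The tangential error in the mean of one step has order $\varepsilon\delta^2$, which suggests the threshold $1/2$. We show that this error averages out at equilibrium, and that the first term to survive has $p=4$. That term drives the chain along suitably asymmetric corrugations, in opposite directions for the two schemes.

### 1.2 Comparison with other approaches

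The consistency of projection schemes was studied further in [8]. Long-time error estimates for schemes of this kind are given by Faou and Lelièvre [4] and Zhang [12], and methods of order two by Laurent and Vilmart [7]. Schwarz, Herrmann, Sturm and Wardetzky [10] prove convergence of the invariant measures of random walks built from second-order retractions. These works assume at least two continuous derivatives of the constraints and rely on Taylor expansions of one step. We know of no earlier convergence result for (E) or (C) below $C^2$. Even at $\alpha=1$, Proposition 2.1 obtains the classical order one from a Lipschitz tangent space alone.

At low regularity, the closest work we know is that of Inauen and Menon [6]. They construct extrinsic Brownian motion on $C^{1,\alpha}$ isometric embeddings of a $C^2$ metric, for $\alpha>1/2$, by mollifying the embedding. They do not treat these schemes, and the induced metric here is only Hölder continuous. A Metropolis correction, as in [11], removes the bias, but our subject is the unadjusted schemes.

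Several tools are borrowed. The use of a Poisson equation to estimate the bias follows [9]. Lemma 2.5 is a discrete analogue of the estimate of Bogachev and Röckner [2] for the logarithmic gradient of an invariant density. The symmetry of the Jacobian in (2.14) is used in [11]. Section 3 uses the corrector method of periodic homogenization [1].

### 1.3 Main assumptions and notations

We assume that $0<\alpha\le1$, that $q$ is $C^{1,\alpha}$, that $\nabla q$ has rank $N<n$ on $\Sigma$, and that $\Sigma$ is compact and connected. We put $d=n-N$. The potential $V$ is $C^3$. Only its values near $\Sigma$ matter, so we take it compactly supported. The orthogonal projector onto $T_x\Sigma$ is $P_x$, and $P_x^\perp=\mathrm{Id}-P_x$. Any $x,y\in\Sigma$ are joined in $\Sigma$ by a path of length at most $C|x-y|$.

Fix $r_0>0$ so small that, in each ball $B(x,4r_0)$ with $x\in\Sigma$, the manifold is the graph of a function $f:T_x\Sigma\to(T_x\Sigma)^\perp$ with $|\nabla f|\le1/10$ and uniformly bounded $C^{1,\alpha}$ norm. If $|X_\star-X_i|\le r_0$, then (E) has exactly one solution in $B(X_i,2r_0)$, and we select it. Otherwise $X_{i+1}\in\Sigma$ may be any measurable function of $(X_i,X_\star)$. In (C), the closest point is unique for almost every $X_\star$.

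Constants $c,C$, and those implied by $O(\cdot)$, $\lesssim$ and $\asymp$, do not depend on $\Delta t$ or on points of $\Sigma$. We write $\nu\psi=\int\psi\,d\nu$.

## 2 Convergence of the schemes for $\alpha>1/4$

**Proposition 2.1.** *Under the assumptions of Section 1.3, and for $\Delta t$ small enough, each of the schemes (E) and (C) has a unique invariant probability measure $\nu$. If $\alpha>1/4$, then for every $\phi\in C_b^2(\mathbb R^n)$,*
$$|\nu\phi-\mu_\Sigma\phi|\le C\|\phi\|_{C^2}\begin{cases}\Delta t^{2\alpha-1/2},&1/4<\alpha<1/2,\\ \Delta t^{1/2}\ln(1/\Delta t),&\alpha=1/2,\\ \Delta t^{\alpha},&1/2<\alpha\le1.\end{cases}\tag{2.1}$$
*In particular, $\nu$ then converges weakly to $\mu_\Sigma$ as $\Delta t\to0$.*

The proof is given in Section 2.4, after a comparison with a reversible chain and an a priori estimate on $\nu$. We normalize $\mu_\Sigma\phi=0$ and $\|\phi\|_{C^2}\le1$.

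### 2.1 The manifold at the scale of one step

In the rest of Section 2, lengths are measured in units of $\varepsilon$. We keep the names $\Sigma,\sigma,\nu,\phi$ for the rescaled objects. Put $U(x)=\beta V(\varepsilon x)$, so that $|\nabla^lU|\lesssim\varepsilon^l$ for $0\le l\le3$. The free step from $x$ is now $x^*+\xi$, where $x^*=x-\frac12\nabla U(x)$. The transition operator of the scheme is denoted by $Q$.

Let $\omega(t)$ equal $t^{2\alpha}$, $t\ln(e+1/t)$ or $t$ according as $\alpha<1/2$, $\alpha=1/2$ or $\alpha>1/2$. Set
$$\delta=\varepsilon^\alpha,\qquad \tau=\omega(\varepsilon),\qquad\text{so that}\quad \varepsilon+\delta^2\lesssim\tau\lesssim\delta .\tag{2.2}$$
Then (2.1) reads $|\nu\phi|\lesssim\delta^2\tau/\varepsilon$.

For $x,y\in\Sigma$ we write $v=y-x$. We have
$$\|P_y-P_x\|\lesssim\delta|v|^\alpha,\qquad |P_x^\perp v|\lesssim\delta|v|^{1+\alpha}.\tag{2.3}$$
The *chart at $x$* consists of the coordinates $(z,w)\in T_x\Sigma\times(T_x\Sigma)^\perp$ with origin $x$. In it, $\Sigma$ is a graph $w=f(z)$ with $f(0)=0$ and $|\nabla f(z)|\lesssim\delta|z|^\alpha$.

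Every integrand that we expand in this chart has Gaussian decay in $|y-x|$. The region $|y-x|>|\ln\varepsilon|$, and the boundary terms produced by removing it, therefore contribute $O(\varepsilon^p)$ for every $p$. We omit these contributions. Inside such integrals, $O(\cdot)$ may contain a factor $(1+|y-x|)^C$. For example, $d\sigma=(1+O(\delta^2))\,dz$.

The following lemma is proved in Appendix A.

**Lemma 2.2.** *There is $u\in C^1(\Sigma)$, with tangential gradient $\ell_x=\nabla_\Sigma u(x)$, such that*
$$\int e^{-U}\ell\cdot\nabla_\Sigma\psi\,d\sigma=-\varepsilon\int e^{-U}\phi\psi\,d\sigma\quad\text{for all }\psi\in C^1(\Sigma),\tag{2.4}$$
$$|\ell_x|\lesssim1,\qquad|\ell_y-P_y\ell_x|\lesssim\tau(1+|v|).\tag{2.5}$$

It follows that $r_x(y)=u(y)-u(x)-\ell_x\cdot v$ satisfies
$$|\nabla_\Sigma r_x(y)|\lesssim\tau(1+|v|),\qquad|r_x(y)|\lesssim\tau|v|(1+|v|).\tag{2.6}$$

### 2.2 Comparison with a reversible chain

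Let $g(v)=(2\pi)^{-d/2}e^{-|v|^2/2}$, whatever the dimension of $v$, and let $G$ be the standard Gaussian density on $\mathbb R^n$. The function $D=\frac12\operatorname{dist}(\cdot,\Sigma)^2$ is locally Lipschitz, and $\nabla D(y)=y-\Pi(y)$ almost everywhere.

We attach a reference measure $m$ on $\Sigma$ to each scheme. For (E), $m=\sigma$. For (C), $m$ is the image under $\Pi$ of $(2\pi)^{-N/2}e^{-D(y)}dy$. On $\mathbb R^n$ define
$$\theta(x)=\int g(y-x)\,dm(y),\qquad \Phi=G*D.$$

In the chart at $x\in\Sigma$, write $y=(z,w)$ and $\Pi(y)=(z',f(z'))$. We have $|\Pi(y)-x|\le2|y-x|$, and minimality gives $z'-z=\nabla f(z')^T(w-f(z'))$. Hence
$$z'-z=O(\delta),\quad f(z')=f(z)+O(\delta^2),\quad D=\tfrac12|w|^2-w\cdot f(z)+D_2,\quad D_2=O(\delta^2).\tag{2.7}$$
Moreover $z'-z=-\nabla_zD=\nabla f(z)^Tw-\nabla_zD_2$. Let $\chi$ be a $C^1$ vector field, even in $w$, with $|\chi|+|\nabla_z\chi|\lesssim e^{-c|y-x|^2}$. Parity and an integration by parts give
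$$\int\chi\cdot(z'-z)\,dy=\int(\operatorname{div}_z\chi)\,D_2\,dy=O(\delta^2).\tag{2.8}$$

**Lemma 2.3.** *Let $x\in\Sigma$.*

*(i) If $\psi\in C^2(\mathbb R^n)$ and its derivatives up to order two are $O(e^{-c|y-x|^2})$, then $\int\psi\,d(m-\sigma)=O(\delta^2)$. In particular $m(B(x,1))\asymp1$.*

*(ii) In the chart at $x$, put $\bar f(a)=\int g(z-a)f(z)\,dz$. With remainders in $C^3(B(x,3))$,*
$$\theta(a,b)=e^{-|b|^2/2}\big(1+b\cdot\bar f(a)\big)+O(\delta^2),\tag{2.9}$$
$$\Phi(a,b)=\tfrac N2+\tfrac12|b|^2-b\cdot\bar f(a)+O(\delta^2).\tag{2.10}$$

*Proof.* In (i), only (C) needs an argument. By (2.7),
$$e^{-D}=e^{-|w|^2/2}\big(1+w\cdot f(z)+O(\delta^2)\big),$$
$$\psi(\Pi(y))=\psi(z,f(z))+\nabla_z\psi(z,0)\cdot(z'-z)+O(\delta^2e^{-c|z|^2}).$$
Multiply and integrate. The first-order term containing $w\cdot f$ is odd in $w$, and the one containing $z'-z$ is covered by (2.8). This leaves $\int\psi(z,f(z))\,dz+O(\delta^2)$, as required. Bump functions give the assertion on balls.

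For (2.9), apply (i) to $g(\cdot-(a,b))$ and its derivatives, and expand $e^{-|f(z)-b|^2/2}$. For (2.10), convolve the expansion of $D$ in (2.7) with $G$ and its derivatives. ∎

Define a symmetric kernel and a reversible Markov operator by
$$K(x,y)=g(v)e^{-(U(x)+U(y))/2},\quad \bar K(x)=\int K(x,y)\,dm(y),\quad R\psi(x)=\frac{\int K(x,y)\psi(y)\,dm(y)}{\bar K(x)}.$$
Taylor's formula gives
$$e^{-U(x)}g(y-x^*)=K(x,y)\big(1+s(x,y)+O(\varepsilon^3)\big).\tag{2.11}$$
Here $s=\frac14\nabla^2U(v,v)-\frac18|\nabla U|^2$ is evaluated at $(x+y)/2$, so it is symmetric and $O(\varepsilon^2)$.

Fix a sufficiently small $c_0>0$. Let $\|\psi\|_x$ be the supremum over $y\in\Sigma$ of $e^{-c_0|v|^2}|\psi(y)|$ in case (E), and of $e^{-c_0|v|^2}(|\psi(y)|+|\nabla_\Sigma\psi(y)|)$ in case (C).

**Lemma 2.4.** *For $x\in\Sigma$, both $\theta(x^*)$ and $e^{U(x)}\bar K(x)$ equal $1+O(\delta^2)$, and*
$$\Big|Q\psi(x)-\int g(y-x^*)\psi(y)\,dm(y)\Big|\lesssim\delta^2\|\psi\|_x,\tag{2.12}$$
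$$|Q\psi(x)-R\psi(x)|\lesssim\delta^2\|\psi\|_x.\tag{2.13}$$

*Proof.* Consider (E). The arbitrary rule of Section 1.3 is used with probability at most $e^{-c/\varepsilon^2}$. Since $\operatorname{diam}\Sigma\lesssim1/\varepsilon$, its contribution is negligible when $c_0$ is small. Otherwise the $z$-coordinate of the new point is Gaussian. Thus, in the chart, the transition density with respect to $\sigma$ is
$$p(x,y)=g(y-x^*)\,e^{|P_x^\perp(y-x^*)|^2/2}\,J(x,y).\tag{2.14}$$
The Jacobian $J$ of $P_x:T_y\Sigma\to T_x\Sigma$ is the product of the cosines of the principal angles between these spaces. It is symmetric and equals $1+O(\delta^2)$. This proves (2.12).

For (C), $Q\psi(x)=\int\psi(\Pi(y))G(y-x^*)\,dy$. By the definition of $m$, the integral in (2.12) is the same expression with the additional factor $\exp\big((y-\Pi)\cdot(\Pi-x^*)\big)$. By (2.7), the exponent is
$$(z-z')\cdot z+w\cdot\big(f(z)+\tfrac12\nabla_wU(x)\big)+O(\delta^2),$$
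which is $O(\delta)$. Up to $O(\delta^2\|\psi\|_x)$, the difference of the two integrals is therefore
$$\int\psi(z,f(z))\,G(z,w)\Big[(z-z')\cdot z+w\cdot\big(f(z)+\tfrac12\nabla_wU(x)\big)\Big]dz\,dw .$$
The first term is covered by (2.8), and the second is odd in $w$. This proves (2.12).

The remaining assertions follow from (2.11) and from (2.12), applied also to $\psi=1$. ∎

### 2.3 An a priori estimate on the invariant measure

Given an invariant measure $\nu$, define
$$\rho(y)=\int\frac{K(x,y)}{\bar K(x)\bar K(y)}\,d\nu(x).$$
Then $\nu R=\rho\bar K\,m$ and $\int\rho\,dm\asymp1$. Let $\Gamma(v)=e^{-c|v|^2}$ in case (C), and $\Gamma(v)=(1+|v|^{2\alpha-d})e^{-c|v|^2}$ in case (E), for any fixed $c>0$.

**Lemma 2.5.** *The invariant probability measure exists and is unique. Moreover, $0<\rho(y)\le e^{C(1+|v|)}\rho(x)$, and*
$$\iint\Gamma(v)\,|\rho(y)-\rho(x)|\,dm(x)\,dm(y)\lesssim\delta^2.\tag{2.15}$$

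*Proof.* Let $x',y\in\Sigma$ with $|x'-y|\le2$. With probability at least $c$, the free step from $x'$ falls in $B(y,1/4)$. For either scheme, the new point then lies in $B(y,1)$.

Following paths in $\Sigma$, the chain thus reaches a given unit ball in a fixed number of steps (depending on $\varepsilon$), with probability bounded below uniformly in its starting point. From that ball, the next transition dominates a fixed nonzero measure: a multiple of $\sigma|_{B(y,1)}$ for (E), and of the image under $\Pi$ of Lebesgue measure on $B(y,1)$ for (C). Doeblin's theorem gives existence and uniqueness.

The same observation and invariance give $\nu(B(y,1))\le e^{C(1+|v|)}\nu(B(x,1))$. Consequently, for each fixed $c>0$,
$$\int e^{-c|v|^2}d\nu(x)\asymp\nu(B(y,1))\asymp\rho(y),\tag{2.16}$$
and the pointwise assertion follows.

For a bounded function $\psi$, let $\bar\psi(x)$ be its $m$-average on $B(x,1)$, and put
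$$o_\psi(x)=\iint_{B(x,3)^2}|\psi(y)-\psi(y')|\,dm(y)\,dm(y').$$
If $x_1,x_2\in\Sigma$ and $|x_1-x_2|\le1$, then both $|\bar\psi(x_1)-\bar\psi(x_2)|$ and $\int_{B(x_1,1)}|\psi-\bar\psi(x_1)|\,dm$ are at most $C\inf_{\Sigma\cap B(x_1,1)}o_\psi$. Cover $\Sigma$ by unit balls with bounded overlap. Join $x$ to each centre $y$ by $O(1+|v|)$ steps of length at most one. Summing with Gaussian weights gives
$$\int e^{-c|v|^2}|\psi(y)-\bar\psi(x)|\,dm(y)\lesssim\int e^{-c'|v|^2}o_\psi(y)\,dm(y).\tag{2.17}$$

Now take $\psi=\ln\rho$. Since $\nu Q=\nu$,
$$\tfrac12\iint K(x,y)\big(\rho(y)-\rho(x)\big)\big(\psi(y)-\psi(x)\big)\,dm\,dm=\nu R\psi-\nu R^2\psi=\nu(Q-R)R\psi .$$
The values of $\rho$ on a ball of radius three are comparable, so the left side is at least $c\int\rho\,o_\psi^2\,dm$.

On the right side, $Q-R$ annihilates constants. The kernel of $R$ and its gradient in the first variable have Gaussian bounds, so $\|R(\psi-\bar\psi(x))\|_x$ is bounded by a constant times the left side of (2.17). By (2.13), (2.17) and (2.16),
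$$\int\rho\,o_\psi^2\,dm\lesssim\delta^2\int\rho\,o_\psi\,dm .$$
The Cauchy–Schwarz inequality yields $\int o_\rho\,dm\lesssim\int\rho\,o_\psi\,dm\lesssim\delta^2$.

This also bounds $\iint_{|v|\le1}|\rho(y)-\rho(x)|\,dm\,dm$, and hence $\int|\rho-\bar\rho|\,dm$. Together with (2.17), it proves (2.15) for the Gaussian kernel. For the integrable singularity in case (E), use, for $|v|\le1$,
$$|\rho(y)-\rho(x)|\le|\rho-\bar\rho|(y)+|\rho-\bar\rho|(x)+Co_\rho(x).\qquad ∎$$

From now on, $\simeq$ means equality up to $O(\delta^2\tau)$. Exchanging $x$ and $y$ and using (2.15), we obtain
$$a(x,y)=-a(y,x),\quad|a|\lesssim\tau\Gamma\quad\Longrightarrow\quad\iint\rho(x)a(x,y)\,dm\,dm\simeq0.\tag{2.18}$$

We also need a smooth version of $\rho$. Put
$$\tilde\rho=\theta^{-1}\int g(y-\cdot)\rho(y)\,dm(y),\qquad\zeta(x)=\int e^{-|v|^2/4}|\rho(y)-\rho(x)|\,dm(y).$$
By Lemma 2.5, $\zeta\lesssim\rho$ and $\int\zeta\,dm\lesssim\delta^2$. For $x\in\Sigma$ and $y\in\Sigma\cap B(x,3)$,
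$$\|\tilde\rho-\rho(x)\|_{C^3(B(x,3))}\lesssim\zeta(x),\qquad|P_y^\perp\nabla\tilde\rho(y)|\lesssim\delta\,\zeta(x).\tag{2.19}$$
The first bound follows by differentiating under the integral. The second follows from (2.3) and the identity
$$\theta(y)\nabla\tilde\rho(y)=\int g(y'-y)(y'-y)\big(\rho(y')-\tilde\rho(y)\big)\,dm(y').$$

**Lemma 2.6.** *Let $A\ge0$ be measurable on $\Sigma$. Suppose that a function $\psi$ and a vector field $F$ have $C^2(B(x,3))$ norms at most $A(x)$, for every $x\in\Sigma$. Then*
$$\int|\psi|\,d\sigma\lesssim\int A\,dm,\qquad\Big|\int\psi\,d(m-\sigma)\Big|\lesssim\delta^2\int A\,dm.$$
*If also $|P_y^\perp F(y)|\le\delta A(x)$ on $\Sigma\cap B(x,3)$, then $\big|\int\ell\cdot F\,d(m-\sigma)\big|\lesssim\tau\int A\,dm$.*

*Proof.* Take a maximal $1$-separated set $\{x_i\}\subset\Sigma$. Choose functions $\chi_i\in C_c^2(B(x_i,2))$, nonnegative and uniformly bounded in $C^2$, whose sum is one on $\Sigma$. For $x\in\Sigma\cap B(x_i,1)$ and $y\in\Sigma\cap B(x_i,2)$, (2.3) and (2.5) give
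$$\ell_y\cdot F(y)=\ell_x\cdot F(y)-P_y^\perp\ell_x\cdot P_y^\perp F(y)+O(\tau A(x))=\ell_x\cdot F(y)+O(\tau A(x)).$$
Apply Lemma 2.3(i) to $\chi_i\psi$ and $\chi_i\,\ell_x\cdot F$, and note that $\int\chi_i|\psi|\,d\sigma\lesssim A(x)$. Average over $x\in B(x_i,1)$ with respect to $m$, and sum over $i$. ∎

### 2.4 Proof of Proposition 2.1

Set
$$\mathcal R=Qu-u,\qquad\mathcal S=\iint\rho(x)K(x,y)\big(u(y)-u(x)\big)\,dm(x)\,dm(y).$$
Steps 1–3 show that $\mathcal S\simeq0$. Step 4 identifies $\mathcal S$ with $\frac\varepsilon2\nu\phi$, to the same accuracy.

**Step 1. We have $\int\mathcal R\,\rho\,e^{-U}dm\simeq0$.**

We first check that $\|\mathcal R\|_x\lesssim\tau$. For (E), up to negligible terms,
$$\mathcal R(x)=Qr_x(x)-\tfrac12\ell_x\cdot\nabla U(x)=O(\tau).$$
For (C), $Qu(x)=\hat u(x^*)$ with $\hat u=G*(u\circ\Pi)$. In the chart at $x$,
$$\hat u(a,b)=u(x)+\ell_x\cdot a-\ell_x\cdot\nabla\Phi(a,b)+G*(r_x\circ\Pi)(a,b).$$
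Use (2.6), (2.10) and $|x^*-x|\lesssim\varepsilon$. They give $\hat u(x^*)=u(x)+O(\tau)$, $\nabla_a\hat u(x^*)=\ell_x+O(\tau)$ and $\nabla_b\hat u(x^*)=O(\delta)$. The map $x\mapsto x^*$ has derivative $\mathrm{Id}+O(\varepsilon^2)$. Thus $|\mathcal R|+|\nabla_\Sigma\mathcal R|\lesssim\tau$.

By invariance and Lemma 2.4,
$$0=\nu Q\mathcal R\simeq\nu R\mathcal R=\int\mathcal R\rho\bar K\,dm\simeq\int\mathcal R\rho\,e^{-U}dm.$$

**Step 2. For (E), we have $\int\mathcal R\,\rho\,e^{-U}dm\simeq\mathcal S$.**

By (2.11) and (2.14),
$$e^{-U(x)}p(x,y)=K(x,y)\Big(1+s+(J-1)+\tfrac12|P_x^\perp(y-x^*)|^2+O(\delta^2\tau)\Big).$$
Multiply by $\rho(x)(u(y)-u(x))$ and integrate. The symmetric terms $s$ and $J-1$ are removed by (2.18). The squared term is $O(\delta^2)$. In its contribution we may therefore replace $K(x,y)(u(y)-u(x))\,d\sigma(y)$ by $e^{-U(x)}g(z)(\ell_x\cdot z)\,dz$.

Expand $|P_x^\perp(y-x^*)|^2=|f(z)+\frac12\nabla_wU(x)|^2$. The part that is constant in $z$ contributes zero, by parity. Hence
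$$\int\mathcal R\rho\,e^{-U}d\sigma\simeq\mathcal S+\tfrac12\int(T_0+T_1)\rho\,e^{-U}d\sigma,$$
where
$$T_0(x)=\int g(z)(\ell_x\cdot z)|f(z)|^2dz,\qquad T_1(x)=\int g(z)(\ell_x\cdot z)\,\nabla_wU(x)\cdot f(z)\,dz .$$
We represent both terms by antisymmetric kernels.

Gaussian integration by parts gives $T_1=\int g(z)\,\nabla_wU(x)\cdot\nabla f(z)\ell_x\,dz$. Also $(P_y-P_x)\ell_x=(0,\nabla f(z)\ell_x)+O(\delta^2)$ and $\ell_y-\ell_x=O(\delta)$. Therefore $e^{-U(x)}T_1(x)=\int a_1(x,y)\,d\sigma(y)+O(\varepsilon\delta^2)$, where
$$a_1=\tfrac14K(x,y)\,\big(\nabla U(x)+\nabla U(y)\big)\cdot(P_y-P_x)(\ell_x+\ell_y).$$
This kernel satisfies the hypotheses of (2.18).

For $T_0$, let $\kappa(r)=r^{-d-3}\int_r^\infty t^{d+2}g(t)\,dt$. Then $(d+3)\kappa+r\kappa'=-g$ and $|r\kappa'|\lesssim(1+r^2)\kappa$. Put
$$a_0=2e^{-(U(x)+U(y))/2}\,\kappa(|v|)\,\big(u(y)-u(x)\big)\;P_x^\perp v\cdot P_y^\perp v .$$
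This kernel is antisymmetric, and $|a_0|\lesssim\delta^2\Gamma$ by (2.3).

In the chart, $P_x^\perp v=(0,f)$. The $w$-component of $P_y^\perp v$ is $(\mathrm{Id}+\nabla f\nabla f^T)^{-1}(f-\nabla f\,z)$. Thus
$$2P_x^\perp v\cdot P_y^\perp v=2|f|^2-z\cdot\nabla|f|^2+O(\delta^4|z|^{2+2\alpha}).$$
Using (2.6) and $|v|=|z|(1+O(\delta^2))$, we find
$$\begin{aligned}e^{U(x)}\int a_0\,d\sigma(y)&\simeq\int\kappa(|z|)(\ell_x\cdot z)\big(2|f|^2-z\cdot\nabla|f|^2\big)dz\\&=\int\big((d+3)\kappa+|z|\kappa'\big)(\ell_x\cdot z)|f|^2dz=-T_0(x).\end{aligned}$$
The boundary term on $|z|=r$ is $O(r^{2\alpha})$ and vanishes as $r\to0$. Applying (2.18) to $a_0$ and $a_1$ completes this step.

**Step 3. For (C), we have $\int\mathcal R\,\rho\,e^{-U}dm\simeq\mathcal S$.**

Let $\Xi=\Phi+\ln\theta-N/2$. For $x\in\Sigma$,
$$\|\Xi\|_{C^3(B(x,3))}\lesssim\delta^2,\qquad|P_x^\perp\nabla\Xi(x)|\lesssim\delta^3.\tag{2.20}$$
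The first bound follows from (2.9) and (2.10). For the second, note that $m$ and $\Xi$ do not depend on $U$. Apply (2.12) with $U=0$ to the components of $\psi(y)=P_x^\perp(y-x)$, whose norms are $O(\delta)$. This gives $P_x^\perp(\nabla\Phi+\nabla\theta)(x)=O(\delta^3)$. Since $\theta(x)=1+O(\delta^2)$ and $\nabla\theta(x)=O(\delta)$, (2.20) follows.

The mean position after one step from $x$ is $x^*-\nabla\Phi(x^*)$. Applying (2.12) to $r_x$ gives
$$\mathcal R(x)\simeq\int g(y-x^*)r_x(y)\,dm(y)+\ell_x\cdot\big(x^*-x-\nabla\Phi(x^*)\big).$$
On the other hand,
$$\int g(y-x^*)\,\ell_x\cdot v\,dm(y)=\theta(x^*)\;\ell_x\cdot\big(x^*-x+\nabla\ln\theta(x^*)\big).$$
The last scalar product is $O(\tau)$ by (2.9), so the factor $\theta(x^*)$ can be dropped. Also $\nabla\Xi(x^*)\simeq\nabla\Xi(x)$. Consequently,
$$\mathcal R(x)\simeq\int g(y-x^*)\big(u(y)-u(x)\big)\,dm(y)-\ell_x\cdot\nabla\Xi(x).$$

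Integrate against $\rho\,e^{-U}dm$. By (2.11) and (2.18), the first term gives $\mathcal S$ up to $O(\delta^2\tau)$. In the second, replace $\rho$ by $\tilde\rho$, at a cost $O(\delta^4)$. Then apply Lemma 2.6 with $F=\tilde\rho\,e^{-U}\nabla\Xi$ and $A=C\delta^2\rho$, and use (2.4) with $\psi=\tilde\rho\,\Xi$:
$$\int\rho\,e^{-U}\ell\cdot\nabla\Xi\,dm\simeq\int\tilde\rho\,e^{-U}\ell\cdot\nabla\Xi\,d\sigma=-\int e^{-U}\Xi\,\big(\ell\cdot\nabla\tilde\rho+\varepsilon\phi\tilde\rho\big)\,d\sigma .$$
By (2.19) and Lemma 2.6, $\int|\nabla\tilde\rho|\,d\sigma\lesssim\delta^2$ and $\int\tilde\rho\,d\sigma\lesssim1$. The last expression is therefore $O(\delta^4+\varepsilon\delta^2)$.

**Step 4. Conclusion.**

Symmetrizing $\mathcal S$ and using (2.6) and (2.15), we obtain
$$\mathcal S\simeq-\tfrac12\int e^{-U(x)}\ell_x\cdot\Big[\int g(v)\,v\,\big(\rho(y)-\rho(x)\big)\,dm(y)\Big]dm(x).$$
The bracket equals $\theta\nabla\tilde\rho+(\tilde\rho-\rho)\nabla\theta$. By (2.9), $\theta-1$ and $\ell\cdot\nabla\theta$ are $O(\delta^2)$ on $\Sigma$. Apply Lemma 2.6 with $F=e^{-U}\nabla\tilde\rho$ and $A=C\zeta$, and then (2.4):
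$$\mathcal S\simeq-\tfrac12\int e^{-U}\ell\cdot\nabla\tilde\rho\,dm\simeq-\tfrac12\int e^{-U}\ell\cdot\nabla\tilde\rho\,d\sigma=\frac\varepsilon2\int\phi\tilde\rho\,e^{-U}d\sigma .$$
Finally, Lemmas 2.6 and 2.4 and (2.19) give
$$\int\phi\tilde\rho\,e^{-U}d\sigma=\int\phi\rho\bar K\,dm+O(\delta^2)=\nu R\phi+O(\delta^2)=\nu\phi+O(\delta^2).$$
Since $\mathcal S\simeq0$, we conclude that $|\nu\phi|\lesssim\delta^2\tau/\varepsilon$. ∎

## 3 Optimality of the threshold and of the orders

We return to the original unit of length.

**Proposition 3.1.** *Let $0<\alpha<1$ and $V=0$. There are a closed curve $\Sigma\subset\mathbb R^2$ satisfying the assumptions of Section 1.3, with arclength $s\in\mathbb R/2\pi\mathbb Z$, and time steps $\Delta t_j\to0$ such that the invariant measures $\nu_j$ of each scheme have the following properties.*

*(i) If $\alpha<1/4$, every weak limit of $(\nu_j)$ is supported on $\{s=0,\ s=\pi\}$.*

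*(ii) If $\alpha=1/4$, then $\nu_j$ converges weakly to the invariant measure of the generator $\frac12\partial_s^2+b\sin^4(s)\,\partial_s$. The constant $b$ is nonzero and takes opposite values for (E) and (C). The limit differs from $\mu_\Sigma$.*

*(iii) If $\alpha>1/4$, there is $\phi\in C_c^\infty(\mathbb R^2)$ such that*
$$\liminf_{j\to\infty}\ \Delta t_j^{-\min(2\alpha-1/2,\,\alpha)}\,|\nu_j\phi-\mu_\Sigma\phi|>0.$$

We construct the curve, derive an approximate stationary equation for $\nu_j$, and then prove the proposition.

### 3.1 Construction of the curve

Let $H(x)=\cos x+\sin3x$ and $a(s)=\sin s$. Choose a large odd integer $M_1$, and put $M_{j+1}=3^{M_j}$. Identifying $\mathbb R^2$ with $\mathbb C$, define
$$\vartheta(s)=s+a(s)\sum_{j\ge1}M_j^{-\alpha}H(M_js),\qquad\gamma(s)=\int_0^se^{i\vartheta(r)}dr.\tag{3.1}$$
The series is lacunary, so $\vartheta$ is $C^\alpha$. We take $M_1$ so large that $2\sum_jM_j^{-\alpha}\le1/10$.

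Since all $M_j$ are odd, $\gamma'(s+\pi)=-\gamma'(s)$, and $\gamma$ is closed. For $0<t\le\pi$,
$$|\gamma(s+t)-\gamma(s)|\ge2\sin(t/2)-t/10\ge t/2.\tag{3.2}$$
Its image $\Sigma$ is thus an embedded $C^{1,\alpha}$ curve, and $d\mu_\Sigma=ds/2\pi$. A suitable $q$ is obtained by gluing local defining functions, positive outside the curve and negative inside, with a partition of unity. The same properties hold for the smooth curves $\gamma_j$ associated with the partial sums $\vartheta_j$.

Fix a constant $k>0$, which will be chosen large. At stage $j$, put
$$\varepsilon=k/M_j,\qquad\Delta t_j=\beta\varepsilon^2/2,\qquad\delta=M_j^{-\alpha},\qquad h(y)=H(ky).$$
Then $\vartheta_j=\vartheta_{j-1}+\delta\,a(s)h(s/\varepsilon)$. The first two derivatives of $\vartheta_{j-1}$ are bounded by powers of $|\ln\varepsilon|$, and $\|\vartheta-\vartheta_j\|_\infty\lesssim e^{-c/\varepsilon}$.

### 3.2 The stationary equation

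Let $\iota=0$ for (E) and $\iota=1$ for (C). Let $\eta$ be a standard real Gaussian variable. For a $2\pi/k$-periodic function $Z$, denote its mean by $\langle Z\rangle$, and write $Z_r(y)=Z(y+r)$ and $\mathsf GZ=\mathbf EZ_\eta$. Define
$$A(y,t)=\int_0^t(h_r-h_{\iota t})^2dr,\qquad B(y,t)=\int_0^t(h_r-h_{\iota t})(rh_r-\iota t\,h_{\iota t})\,dr .$$
The mean $\langle A(\cdot,t)\rangle$ is odd in $t$. Hence there is a unique trigonometric polynomial $\chi$ of mean zero with $(1-\mathsf G)\chi=\frac12\mathbf EA(\cdot,\eta)$. With $A$, $\partial_tA$ and $B$ evaluated at $t=\eta$, put
$$c_*=\tfrac14\mathbf E\langle A\,\partial_tA\rangle+\tfrac12\mathbf E\langle A\,\chi'_\eta\rangle,\qquad c_1=\tfrac12\mathbf E[\eta\langle A\rangle],\qquad c_2=\mathbf E\langle B\rangle.\tag{3.3}$$

**Lemma 3.2.** *For every $2\pi$-periodic $\Psi\in C^{3,\alpha}$, as $j\to\infty$,*
$$\int\Big[\frac\varepsilon2\Psi''+c_*\delta^4a^4\Psi'+\varepsilon\delta^2\big(c_1a^2\Psi''+c_2aa'\Psi'\big)\Big]d\nu_j=o(\delta^4+\varepsilon\delta^2).\tag{3.4}$$

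**Lemma 3.3.** *The values of $c_*$ for the two schemes are opposite. As $k\to\infty$,*
$$c_*=(-1)^\iota\,\tfrac3{16}\,k\,e^{-k^2/2}\big(1+O(k^{-2})\big),\qquad 2c_1-c_2\to\tfrac32-\iota .$$

Lemma 3.3 is proved in Appendix B. We fix $k$ so large that $c_*$ and $2c_1-c_2$ are nonzero for both schemes.

*Proof of Lemma 3.2.* Write $\mathcal E=\delta^4+\varepsilon\delta^2$, and let $\tilde O$ denote bounds up to powers of $|\ln\varepsilon|$. Because $0<\alpha<1$, all terms $\tilde O(\delta^6+\varepsilon\delta^3+\varepsilon^2\delta)$ are $o(\mathcal E)$.

*The law of one step.* Suppose the chain moves from $s$ to $s+\varepsilon t$. We may restrict to $|\xi|\le|\ln\varepsilon|$, since the complement has probability $O(\varepsilon^p)$ for every $p$. Then $|t|\le4|\ln\varepsilon|$ by (3.2).

First replace $\gamma$ by $\gamma_j$, and define
$$\Theta(t)=\gamma_j'(s+\iota\varepsilon t)\cdot\frac{\gamma_j(s+\varepsilon t)-\gamma_j(s)}{\varepsilon}=\int_0^t\cos\big(\vartheta_j(s+\varepsilon r)-\vartheta_j(s+\iota\varepsilon t)\big)\,dr .$$
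On $|t|\le5|\ln\varepsilon|$ we have $\Theta'=1+o(1)$. For (E), the step solves $\Theta(t)=\xi\cdot\gamma_j'(s)$. For (C), it minimizes
$$\tfrac12\big|\varepsilon^{-1}\big(\gamma_j(s+\varepsilon t)-\gamma_j(s)\big)-\xi\big|^2,$$
whose second derivative is $1+o(1)$ on that interval.

In both cases, for a fixed $t_0$ in the interval, the step is at most $t_0$ exactly when $\xi\cdot\gamma_j'(s+\iota\varepsilon t_0)\le\Theta(t_0)$. The left side is a standard Gaussian variable. Up to $O(\varepsilon^p)$, the step therefore has the distribution function of the solution of
$$\Theta(t)=\eta,\qquad|\eta|\le|\ln\varepsilon|.\tag{3.5}$$

Returning from $\gamma_j$ to $\gamma$ changes the equation for (E), or the objective for (C), by $O(e^{-c/\varepsilon})$. By the lower bound on $\Theta'$, or by strong convexity, $t$ changes by $O(e^{-c'/\varepsilon})$. We may thus use (3.5) in all the expectations below.

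*Expansion.* Put $y=s/\varepsilon$ and $\kappa_0=\vartheta_{j-1}'(s)$. The angle in the cosine is
$$\delta a\,(h_r-h_{\iota t})+\varepsilon\kappa_0(r-\iota t)+\varepsilon\delta a'\,(rh_r-\iota t\,h_{\iota t})+\tilde O(\varepsilon^2).$$
Let $A_1=\int_0^t(r-\iota t)(h_r-h_{\iota t})\,dr$ and $A_4=\int_0^t(h_r-h_{\iota t})^4dr$. Expanding the cosine and inverting (3.5), we obtain, uniformly in $s$ and $\eta$,
$$\begin{aligned}t=\eta&+\tfrac12\delta^2a^2A+\varepsilon\delta\,a\kappa_0A_1+\tfrac16\varepsilon^2\kappa_0^2\eta^3+\varepsilon\delta^2aa'B\\&+\delta^4a^4\big(\tfrac14A\,\partial_tA-\tfrac1{24}A_4\big)+o(\mathcal E).\end{aligned}\tag{3.6}$$
The coefficients are evaluated at $(y,\eta)$. Note that $\langle A_1\rangle=0$, that $\langle A_4\rangle$ is odd in $\eta$, and that $t=\eta+\tilde O(\delta^2)$.

*Averaging.* If $Z$ is a fixed trigonometric polynomial in $ky$ and $w$ is $2\pi$-periodic with $\|w\|_{C^1}=\tilde O(1)$, then
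$$\int w(s)Z(s/\varepsilon)\,d\nu_j=\langle Z\rangle\int w\,d\nu_j+\tilde O(\varepsilon+\delta^2).\tag{3.7}$$
To see this, write $Z-\langle Z\rangle=(1-\mathsf G)Y$ and apply invariance to $w(s)Y(s/\varepsilon)$.

*The test function.* Taylor's formula gives
$$\varepsilon^{-1}(Q-1)\Psi=\Psi'\,\mathbf Et+\tfrac\varepsilon2\Psi''\big(1+\delta^2a^2\mathbf E[\eta A]\big)+o(\mathcal E).$$
Here we used $\mathbf Et^3=\tilde O(\delta^2)$, and the fact that the remainder after the cubic term is $O(\varepsilon^{2+\alpha})$. With $w=a^2\Psi'$, we also have
$$\begin{aligned}\delta^2(Q-1)\big[w(s)\chi(s/\varepsilon)\big]=&-\tfrac12\delta^2w\,\mathbf EA+\tfrac12\delta^4a^2w\,\mathbf E[A\chi'_\eta]\\&+\varepsilon\delta^2w'\,\mathbf E[\eta\chi_\eta]+o(\mathcal E).\end{aligned}$$
Add these identities and insert (3.6). The terms of order $\delta^2$ cancel, and the term in $\eta^3$ has zero expectation.

Now integrate against $\nu_j$, so that the left side vanishes. By (3.7), every remaining oscillating coefficient can be replaced by its mean, at a cost $o(\mathcal E)$. The terms containing $A_1$, $A_4$ and $w'$ have mean zero. What remains is (3.4). ∎

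*Proof of Proposition 3.1.* We have $\delta^4/\varepsilon=k^{-1}M_j^{1-4\alpha}$. Let $\nu_\infty$ be a weak limit of a subsequence of $(\nu_j)$.

(i) Divide (3.4) by $\delta^4$. We obtain $\int a^4\Psi'\,d\nu_\infty=0$ for every smooth periodic $\Psi$. Thus $a^4\nu_\infty$ is a constant multiple of $ds$. The constant is zero because $a^{-4}$ is not integrable. Hence $\nu_\infty$ is supported on $\{a=0\}$.

(ii) Divide (3.4) by $\varepsilon$. With $b=c_*/k$, we obtain $\frac12\nu_\infty''=(ba^4\nu_\infty)'$ in the sense of distributions. This stationary Fokker–Planck equation on the circle has a unique probability solution. That solution is not uniform, because $b\ne0$ and $a^4$ is not constant.

(iii) Given $\phi\in C_c^\infty(\mathbb R^2)$, choose a periodic $\Psi\in C^{3,\alpha}$ with $\Psi''=\phi\circ\gamma-\mu_\Sigma\phi$. By Proposition 2.1, $\nu_j\to\mu_\Sigma$. So (3.4) and an integration by parts give
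$$\nu_j\phi-\mu_\Sigma\phi=-2c_*\frac{\delta^4}\varepsilon\int a^4\Psi'\,d\mu_\Sigma-(2c_1-c_2)\,\delta^2\int a^2\Psi''\,d\mu_\Sigma+o\Big(\frac{\delta^4}\varepsilon+\delta^2\Big).$$
The two integrals depend continuously on $\Psi''$ in the uniform norm. They equal $(1/8,\,0)$ for $\Psi''=\sin2s$, and $(0,\,-1/4)$ for $\Psi''=\cos2s$. Choose $\phi$ so that $\phi\circ\gamma$ is uniformly close to $\sin2s$ if $\alpha<1/2$, and to $\cos2s$ if $\alpha\ge1/2$. Since $\delta^4/\varepsilon\asymp\Delta t_j^{2\alpha-1/2}$ and $\delta^2\asymp\Delta t_j^\alpha$, the claim follows. ∎

**Remark 3.4** (Conditional measures). Free energy calculations use $\mu_\Sigma$ reweighted by $\det(\nabla q_l\cdot\nabla q_{l'})^{-1/2}$; see [3, Sections 2.3 and 4]. This weight is continuous and positive on $\Sigma$. Estimating the conditional measure by reweighting the samples of (E) or (C) therefore has the same threshold $\alpha=1/4$.

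## A The proof of Lemma 2.2

We work in the original units. If $\alpha=1$, we replace $\alpha$ by $3/4$, which leaves $\omega$ unchanged. We use three standard facts [5, Chapters 4 and 8], valid for $0<\alpha<1$:

- Weak solutions of uniformly elliptic equations in divergence form, with $C^\alpha$ coefficients and bounded right side, satisfy interior $C^{1,\alpha}$ estimates.
- A bounded function whose Laplacian is $C^\alpha$ satisfies interior $C^2$ estimates.
- If $F\in C^\alpha$ is supported in a ball of radius $r$, the Newtonian potential of $\operatorname{div}F$ has gradient bounded by $C(\|F\|_\infty+r^\alpha[F]_\alpha)$.

Since $\Sigma$ is compact and connected and $\mu_\Sigma\phi=0$, the Lax–Milgram theorem gives a weak solution of mean zero of
$$\operatorname{div}_\Sigma\big(e^{-\beta V}\nabla_\Sigma u\big)=e^{-\beta V}\phi .$$
By the first fact, $\|u\|_{C^{1,\alpha}(\Sigma)}\le C$.

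In the chart at $x$, put $\tilde u(z)=u(z,f(z))$ and $\mathsf g=\mathrm{Id}+\nabla f^T\nabla f$. Then
$$\Delta\tilde u=\operatorname{div}F+b,\qquad F=\big(\mathrm{Id}-\sqrt{\det\mathsf g}\;\mathsf g^{-1}\big)\nabla\tilde u,$$
where $b=\sqrt{\det\mathsf g}\,(\phi+\beta\nabla V\cdot\nabla_\Sigma u)$ is bounded in $C^\alpha$. The matrix in $F$ vanishes to second order in $\nabla f$, and $\nabla f(0)=0$. On $B_r=\{|z|<r\}$ we therefore have $|F|\lesssim r^{2\alpha}$ and $[F]_\alpha\lesssim r^\alpha$.

Multiply $F$ by a cutoff equal to one on $B_{r_0}$ and supported in $B_{2r_0}$. Given $r\le r_0/8$, split the result by a smooth dyadic partition of unity into $\sum_{l\ge0}F_l$. Here $F_0$ is supported in $B_{4r}$, and for $l\ge1$, $F_l$ is supported in $\{2^lr\le|z|\le2^{l+2}r\}$. Let $u_l$ be the Newtonian potential of $\operatorname{div}F_l$.

The third fact gives $|\nabla u_0|\lesssim r^{2\alpha}$. For $l\ge1$, differentiating the kernel gives $|\nabla^2u_l|\lesssim(2^lr)^{2\alpha-1}$ on $B_r$. The function $\tilde u-\sum_lu_l$ is bounded and has Laplacian $b$ on $B_{r_0}$, so it is bounded in $C^2(B_{r_0/2})$. Thus, for $|z|\le r$,
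$$|\nabla\tilde u(z)-\nabla\tilde u(0)|\lesssim r+r\sum_{l\ge0,\ 2^lr\le2r_0}(2^lr)^{2\alpha-1}\lesssim\omega(r).$$

The vector on the left is the gradient, in the chart, of $y\mapsto u(y)-\ell_x\cdot(y-x)$. Hence $|\ell_y-P_y\ell_x|\lesssim\omega(|x-y|)$ for nearby points. For distant points this bound is trivial. Passing to $u(\varepsilon\,\cdot)/\varepsilon$ and using $\omega(\varepsilon t)\le\omega(\varepsilon)(1+t)$ gives (2.4) and (2.5). ∎

## B The proof of Lemma 3.3

*The constants $c_1$ and $c_2$.* We have $\langle h^2\rangle=1$ and
$$L(r):=\langle(h_r-h)^2\rangle=2-\cos kr-\cos3kr.$$
Gaussian integration by parts gives $c_1=\frac12\mathbf EL(\eta)\to1$. Also
$$c_2=\mathbf E\int_0^\eta\tfrac12(r+\iota\eta)\,L(r-\iota\eta)\,dr\to\tfrac12+\iota,$$
by the Riemann–Lebesgue lemma and dominated convergence.

*The relation between the schemes.* Put $p(y)=\mathbf EA(y,\eta)$ and $p^*(y)=\mathbf EA(y-\eta,\eta)$. Both have mean zero. Then (3.3) becomes
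$$4c_*=\mathbf E\langle A\,\partial_tA\rangle+\big\langle p^*\,(1-\mathsf G)^{-1}p'\big\rangle,\qquad\mathbf E\langle A\,\partial_tA\rangle=\tfrac12\mathbf E[\eta\langle A^2\rangle].\tag{B.1}$$
Passing from $\iota=0$ to $\iota=1$ replaces $A(y,t)$ by $-A(y+t,-t)$. This reverses $t$ in $\langle A^2\rangle$ and replaces $(p,p^*)$ by $(-p^*,-p)$. Since $(1-\mathsf G)^{-1}\partial_y$ is skew-adjoint, both terms of $4c_*$ change sign.

*The value for $\iota=0$.* Let $I$ and $S$ be the primitives of mean zero of $h$ and $h^2-1$. They are $O(1/k)$, and
$$A=t(h^2+1)+S_t-S-2h(I_t-I),\qquad\partial_tA=(h_t-h)^2,$$
$$\langle h\rangle=\langle I\rangle=\langle S\rangle=\langle hI\rangle=\langle Sh^2\rangle=0.\tag{B.2}$$
Put $e_k=e^{-k^2/2}$. The operator $\mathsf G$ multiplies the harmonic of frequency $lk$ by $e_k^{l^2}$.

We have $\mathbf E[\eta Z_\eta]=\mathsf GZ'$ and $\langle Z\,\mathsf GZ'\rangle=0$. The term $t(h^2+1)$ therefore contributes exactly
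$$\big\langle(h^2+1)\big(\mathsf G(h^2)'-2h\,\mathsf Gh'\big)\big\rangle=-2\langle h^3\,\mathsf Gh'\rangle$$
to $\mathbf E\langle A\,\partial_tA\rangle$. The rest is $\mathbf E\langle(S_\eta-S-2hI_\eta+2hI)(h_\eta-h)^2\rangle$. In each of its monomials, we may average the shifted and unshifted factors separately, at a cost $O(e_k/k)$. By (B.2), only $2\langle h^3I\rangle$ survives. Hence
$$\mathbf E\langle A\,\partial_tA\rangle=-2\langle h^3\,\mathsf Gh'\rangle+2\langle h^3I\rangle+O(e_k/k).\tag{B.3}$$

Next,
$$p=\mathsf GS-S-2h\,\mathsf GI+2hI,\qquad p^*=-\mathsf G(h^2)'+S-\mathsf GS-2I\,\mathsf Gh+2\mathsf G(hI).$$
Since $h^2$ has only even harmonics, $\mathsf G(h^2)'=O(ke_k^4)$. Thus $p^*=S+O(e_k/k)$ and $(1-\mathsf G)^{-1}p'=(2hI-S)'+O(e_k)$. An integration by parts gives
$$\big\langle p^*(1-\mathsf G)^{-1}p'\big\rangle=-2\langle h^3I\rangle+O(e_k/k).\tag{B.4}$$

Finally, $\mathsf Gh'=-ke_k\sin ky+O(ke_k^9)$, and
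$$\langle h^3\sin ky\rangle=3\langle\cos^2ky\,\sin3ky\,\sin ky\rangle=\tfrac38 .$$
Adding (B.3) and (B.4) yields $4c_*=\frac34ke_k+O(e_k/k)$. ∎
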